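# Stealing Gaussian Mixture Classifiers from Class Labels Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction API that returns confidence values gives an attacker equations in the parameters of its model. The standard response is to return only class labels. We show that this does not prevent polynomial-time recovery of classifiers built from Gaussians, even when every mean, weight and covariance is secret. The result covers Gaussian mixture classifiers, RBF networks, and kernel machines with an unknown Gaussian kernel, with or without a bias. It holds in every dimension $d\ge2$ and for any number $s\ge 3$ of components, under an explicit general-position condition that a small random perturbation supplies.

Given one input from each class, the attack recovers every component, up to a common factor that no label can reveal. Its cost is polynomial in the number of bits of accuracy. It continues a short piece of the decision boundary far into the complex domain, where the components can be read off one at a time.

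## 1 Introduction

A model behind a prediction API is meant to be usable without being known. Tramèr, Zhang, Juels, Reiter and Ristenpart [1] showed how easily this fails when the API returns confidence values. They solved for the parameters of logistic models and recovered images of training points from a kernel model.

They also studied APIs that return labels only. The attack of Lowd and Meek [2] still recovers a linear classifier, and it extends to polynomial kernels. For the Gaussian kernel, whose feature space has infinite dimension, they fell back on retraining. That gives an approximate copy, without the parameters and without a guarantee.

We show that labels suffice for a class much larger than kernel machines. The target is the sign of
$$F(\mathbf x)=\sum_{i=1}^s\sigma_i e^{Q_i(\mathbf x)},\qquad \sigma_i\in\{-1,1\},\tag{1}$$
where the $Q_i$ are unknown real polynomials of degree at most two. Table 1 lists the families covered.

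| Type | Covariances | Examples | Recovered from labels |
|---|---|---|---|
| I | Shared, no bias | Kernel ridge and Parzen classifiers | All ratios of components; centres up to a translation if the kernel is known |
| II | Proportional, with a bias | RBF SVMs, kernel logistic regression, RBF networks | Centres, kernel metric, widths, and weights up to scale |
| III | Individual | Gaussian mixture classifiers and anomaly detectors | All ratios of components, hence any class posteriors |

**Table 1: Models covered by Theorem 3.** The covariances and the number of components are unknown in each case.

The difficulty is that a boundary point yields only the homogeneous equation $F=0$. We know none of its terms, so we have no function value to interpolate. Moreover, $s$ can be far larger than $d$.

Our attack samples the boundary inside a plane and uses the samples to certify distant *complex* zeros of $F$. A potential-theoretic argument shows that some of these zeros lie where two components almost cancel and all others are exponentially smaller. There the zero set is nearly a line or a conic. Each remaining parameter moves it at its own exponential rate, and a greedy procedure separates these rates.

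In summary, we give:

- *A polynomial-time extraction attack* on the models of Table 1, using labels only.
- *A method for computing complex zeros of a hidden score* from real label queries.
- *A peeling algorithm* that recovers a sum of Gaussians from one sheet of its zero set.

This is a complexity result. The polynomial has a large exponent, the queries have polynomially many bits, and we report no experiments.

## 2 Background

A *model* is a function (1) on $\mathbb R^d$, with $d\ge2$ and $s\ge3$. Its label $f(\mathbf x)$ is $1$ if $F(\mathbf x)\ge0$ and $0$ otherwise. For $s=2$ the boundary is a quadric, a case covered by the polynomial-kernel attack of [1].

Adding the same polynomial to every $Q_i$ changes no label. The most one can recover is therefore the signs and the differences $Q_i-Q_1$. Two models are *$\varepsilon$-close* if, after reindexing, they have the same products $\sigma_i\sigma_1$ and their differences $Q_i-Q_1$ agree coefficientwise within $\varepsilon$.

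**Size.** One integer $K$, larger than an absolute constant, bounds $s$, $d$ and the absolute values of all coefficients of the $Q_i$. Weights may thus be exponentially large or small. We write $u\lesssim v$ for $u\le K^{O(1)}v$. All constants in $O(\cdot)$ are absolute.

**Types.** Each type comes with a pair of degrees $(D,r)$.

- *Type I*, with $(D,r)=(1,1)$. All $Q_i$ have the same quadratic part.
- *Type II*, with $(D,r)=(2,1)$. The polynomial $Q_1$ is constant, and we put $\gamma_1=0$. For $i\ge2$ the quadratic part of $Q_i$ is $-\gamma_iA$, for a common quadratic form $A$. These $\gamma_i$ and the eigenvalues of $A$ lie in $[1/K,K]$. Any two $\gamma_i$ are equal or at least $1/K$ apart.
- *Type III*, with $(D,r)=(2,2)$. The quadratic parts are free parameters.

**Walls and relations.** A *wall* is a difference $W=Q_i-Q_j$ with $i\ne j$. In type II we also require $\gamma_i\ne\gamma_j$. For $l\notin\{i,j\}$ put
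$$E_l=Q_l-Q_j-\lambda_lW.$$
Here $\lambda_l=0$ in types I and III, and in type II it is chosen to cancel the quadratic part. The *relations* of $W$ are the polynomials
$$E=\sum_l\nu_lE_l,\qquad \nu_l\in\mathbb Z,\quad 1\le\sum_l|\nu_l|\le4 .$$
Let $\bar W$ be the homogeneous part of $W$ of degree $D$, and $\bar E$ that of $E$ of degree $r$.

We ask that $\bar W$ and $\bar E$ have no common factor. When $D=2$, we also ask that $\bar W$ have rank at least two and that $W$ not split into two complex affine factors. In type I, for example, this says that no short integer combination of the other centres, measured from centre $j$, is parallel to the line through centres $i$ and $j$. Here is the quantitative form.

**Definition 1 (General position).** Restrict $F$ to the plane $\mathbf x_0+x\mathbf a+y\mathbf b$. For each wall and each of its relations, consider the resultant $\operatorname{Res}(\bar W,\bar E)$ of the two binary forms. If $D=2$, consider also the determinants $\det\bar W$ and $\det W$ of the associated symmetric $2\times2$ and $3\times3$ matrices. These quantities are polynomials of degree at most $8$ in $(\mathbf x_0,\mathbf a,\mathbf b)$. The model is *$K$-generic* if each has a coefficient of absolute value at least $1/K$.

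Some condition of this kind is necessary. For any affine function $\ell$, the models $F$ and $(1+e^\ell)F$ have the same labels. The condition is also mild, as we verify in Appendix A.

**Proposition 2.** Take a model of size $K$ whose terms are $\alpha_i\exp(-(\mathbf x-\mathbf c_i)^{\mathsf T}P_i(\mathbf x-\mathbf c_i))$, together with a bias in type II and optionally in type III. Suppose its centres have norm at most $K$ and, in type I, the common matrix has eigenvalues in $[1/K,K]$. Add independent uniform noise from $[-\varsigma,\varsigma]$, where $\varsigma\le1$, to each coordinate of $\mathbf c_i$ and to each $\log|\alpha_i|$. In type III, add it also to the free entries of the symmetric matrices $P_i$. With probability at least $0.99$, the result is $(K/\varsigma)^{O(1)}$-generic.

## 3 Label-Only Extraction Attacks

**Threat model.** The adversary makes direct queries in the sense of [1]: it submits a rational vector $\mathbf x$ and receives $f(\mathbf x)$. It knows $K$ and the type. As in [2], it starts with one input from each class. These are rational points $\mathbf x^+,\mathbf x^-$, of norm and bit length at most $K$, with
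$$F(\mathbf x^+)\ge e^{-K},\qquad F(\mathbf x^-)\le -e^{-K}.$$
The parameters of the model may be arbitrary reals. Time is measured in bit operations.

**Theorem 3.** There is a randomized algorithm that, given label access to a $K$-generic model of type I, II or III and given $0<\varepsilon<1$, runs in time polynomial in $K$ and $\log(1/\varepsilon)$. With probability at least $0.9$ it outputs, up to reindexing, all the signs $\sigma_i$ and all the coefficients of the differences $Q_i-Q_1$ to within $\varepsilon$.

**Recovering confidence values.** For a mixture classifier, $F=p_+-p_-$, where $p_\pm$ are the class densities weighted by their priors. The posterior $p_+/(p_++p_-)$ depends only on the recovered quantities. The adversary can therefore compute the confidence values that the API withholds.

**Recovering training data.** In type II the constant term is recognizable, because its quadratic part exceeds all the others. The adversary obtains every matrix $\gamma_iA$ and every centre. For a kernel machine these are the kernel and the support vectors. If they are rationals of polynomial bit length, rounding recovers them exactly.

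## 4 Extraction in a Plane

Call a model in two variables *$K$-separated* if it has size $K$, has one of the three types, and satisfies $|\operatorname{Res}(\bar W,\bar E)|\ge1/K$ for all walls and their relations. If $D=2$, we also require $|\det\bar W|\ge1/K$ and $|\det W|\ge2^{-K}$.

In this section $F$ is $K$-separated and $|F(0,0)|\ge e^{-K}$. We regard $F$ as an entire function of $z=(x,y)\in\mathbb C^2$. Set
$$M=K^{c},\qquad\Gamma=M^5,\qquad\rho=M^{c'},$$
where $c$ and then $c'\ge20$ are sufficiently large absolute integers. For an integer accuracy parameter $B\ge\rho^4$, set
$$n=36\rho^3B,\qquad\tau=8^{-B}.$$
Let $\eta$ be the largest power of two below $2^{-K}/n^2$. Let $N$ be the least integer for which $\delta=2^{-N}$ satisfies
$$2n\delta(3\rho/\eta)^n\le\tau.\tag{2}$$
Both $n$ and $N$ are polynomial in $K$ and $B$.

We assume the *crossing condition*: $f(0,q\eta)\ne f(1,q\eta)$ for $q=1,\dots,n$. Section 5 arranges this. Bisection then uses $nN$ queries to find rational *samples* $\hat o_q$, each within $\delta$ of a real zero $o_q$ of $F$ on the line $y=q\eta$.

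### 4.1 Certifying Complex Zeros

Consider the vector of monomials
$$\Phi(z)=\big((x/4\rho)^j(y/4\rho)^k\big)_{0\le j,k<N}.$$
On the ball $|z|\le2\rho$ it has norm at most $2$ and is $1$-Lipschitz. Define
$$\kappa(z)=\max\Big\{|v\cdot\Phi(z)|:\ v\in\mathbb C^{N^2},\ \|v\|^2+\delta^{-2}\sum_q|v\cdot\Phi(\hat o_q)|^2\le1\Big\}.\tag{3}$$
Thus $\kappa(z)$ is small when every bounded polynomial that nearly vanishes at the samples also nearly vanishes at $z$. The function $\kappa$ is $1$-Lipschitz on the ball, and
$$\kappa(z)^2=\Phi(z)^*\Big(I+\delta^{-2}\sum_q\Phi(\hat o_q)\Phi(\hat o_q)^{\mathsf T}\Big)^{-1}\Phi(z).$$
This is a rational polynomial in four real variables, computable in polynomial time.

Call $z$ *certified* if $|z|\le2\rho$ and $\kappa(z)\le3\tau$. Say that a planar model $F'$ of size $K$ *fits the samples* if $|F'(\hat o_q)|\le e^{\rho^3}\delta$ for all $q$. The target fits them, since its gradient near the samples is $e^{O(K)}$.

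**Lemma 4.** If $F'$ fits the samples, then $|F'(z)|\le e^{-3B/2}$ at every certified point.

*Proof.* On the bidisc of radius $4\rho$ we have $|F'|\le C:=e^{\rho^3}$. Let $v$ hold its Taylor coefficients on the monomials of $\Phi$. Parseval's identity and Cauchy–Schwarz give $\|v\|\le C$ and $|F'-v\cdot\Phi|\le2C\delta$ on the ball. Hence $|v\cdot\Phi(\hat o_q)|\le3C\delta$, and $v/(C\sqrt{1+9n})$ is feasible in (3). At a certified point,
$$|F'(z)|\le C\big(3\tau\sqrt{1+9n}+2\delta\big)\le e^{-3B/2}.\qquad\square$$

### 4.2 Finding a Track

We need certified points along which two terms dominate and the others vary at distinct rates.

**Definition 5 (Track).** A sequence $z_t$ in the ball $|z|\le2\rho$, indexed by the integers $|t|\le\Gamma$, is a *track* for $F$ if the following hold for some wall $W=Q_i-Q_j$, some integer $k$ with $(-1)^k=-\sigma_i\sigma_j$, and some complex numbers $\xi_l,\Omega_l$.

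1. $|F(z_t)|\le e^{-3B/2}$ and $|W(z_t)-\mathrm i\pi k|\le1$. The points are pairwise at least $\rho^{-2}$ apart.
2. For $l\notin\{i,j\}$, we have $\operatorname{Re}\xi_l<0$ and $|E_l(z_t)-\xi_l-\Omega_lt|\le1/10$.
3. For every integer vector $\nu$ with $1\le\sum|\nu_l|\le4$,
$$\Big|\operatorname{Re}\sum\nu_l\xi_l\Big|\ge\frac\rho M,\qquad\Big|\operatorname{Re}\sum\nu_l\Omega_l\Big|\ge\frac1M,\qquad\Big|\sum\nu_l\Omega_l\Big|\le\frac12 .$$

The adversary searches for a track exhaustively. It enumerates all curves $t\mapsto v_0+v_1t+v_2t^2$ whose coefficients lie in $\mathbb C^2$, on a grid of mesh $\rho^{-2}$, and have norm at most $2\rho$. There are $\rho^{O(1)}$ such guesses.

For each guess and each $t$, it looks for a point within $\rho^{-3/2}$ of the guessed one, with $|z|\le2\rho-1$ and $\kappa(z)\le2\tau$. This is a system of polynomial inequalities in four real variables. With a fixed number of variables, one can decide feasibility and find a rational point within $\tau$ of a solution, in time polynomial in the degree, the bit size and $\log(1/\tau)$ [3]. That point is certified. Each guess that succeeds for every $t$ contributes one sequence to a list.

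**Lemma 6.** Let $F'$ be any $K$-separated model of the same type as $F$ that fits the samples; $F'=F$ is allowed. Then some sequence in the list is a track for both $F$ and $F'$.

This is the main analytic step, proved in Appendix B. The second model will let us discard wrong guesses.

### 4.3 The Peeling Algorithm

Fix a track and write $U_0=W-\mathrm i\pi k$. Then
$$-\sigma_je^{-Q_j-U_0/2}F=2\sinh(U_0/2)-\sum_{l\ne i,j}\sigma_l\sigma_je^{Q_l-Q_j-U_0/2}.\tag{4}$$
Choose a nonconstant monomial on which $W$ has a coefficient $a\neq0$. Let $\mathcal V$ be the complex span of the other monomials of degree at most $D$. Its dimension $N_0$ is $2$ or $5$.

Put $U=U_0/a$ and $b=a^2$. Dividing (4) by $a$ shows that, on the track,
$$\Big|\Theta(b,U)-\sum_lh_le^{\mu_lU}\Big|\le e^{-B},\qquad\Theta(b,U)=\frac2a\sinh\frac{aU}2=U+\frac{bU^3}{24}+\cdots.\tag{5}$$
Here $h_l=e^{H_l}$ with $H_l\in\mathcal V$, and $\mu_l$ is the coefficient of the chosen monomial in $Q_l-Q_j-W/2$.

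Let $*$ be the index with the largest $\operatorname{Re}\xi_l$, and let $\omega_l=\operatorname{Re}\Omega_l$. On the track $U\approx h_*$. An error in any one unknown therefore affects (5) at a characteristic exponential rate in $t$, shown in Table 2. Condition 3 makes these rates pairwise at least $1/M$ apart.

| Unknown | Effect scales like | Rate | Correction added to the estimate |
|---|---|---|---|
| $U$ | $1$ | $0$ | $-\mathcal I[R]$ |
| $H_l$ | $h_l$ | $\omega_l$ | $\mathcal I[\log(1+R/\hat h_l)]$ |
| $\mu_l$ | $h_lh_*$ | $\omega_l+\omega_*$ | $R/(\hat h_l\hat h_*)$ at $z_{t_0}$ |
| $b$ | $h_*^3$ | $3\omega_*$ | $-24R/\hat h_*^3$ at $z_{t_0}$ |

**Table 2: Unknowns and their updates.** Hats denote estimates and $R$ is the residual. The operator $\mathcal I$ interpolates in $\mathcal V$ at the $N_0$ consecutive points starting from $z_{t_0}$.

**Algorithm 1 (Peeling).**

1. Find a nonzero polynomial of degree at most $D$ that vanishes at the first $N_0$ points. Choose its nonconstant monomial with the largest coefficient, and scale that coefficient to $1$. Call the result $\hat U$. Set $\hat b=0$. Terms not yet found have $\hat h_l=\hat\mu_l=0$.
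2. Compute $R(t)=\Theta(\hat b,\hat U)-\sum_l\hat h_le^{\hat\mu_l\hat U}$ at each $z_t$. Let $t_0$ maximize $e^{-t^2/2\Gamma}|R(t)|$. If the maximum is at most $e^{-B/2}$, go to step 5.
3. If $t_0/\Gamma$ is within $1/(2M)$ of a rate in Table 2, as estimated from the terms found so far, apply that row's correction. Return to step 2.
4. Otherwise create a term with $\hat\omega_l=t_0/\Gamma$ and $\hat H_l=\mathcal I[\log R]$. Choose the logarithms so that consecutive imaginary parts differ by at most $\pi$. The first term created is called $*$. Return to step 2.
5. Put $\hat a=\sqrt{\hat b}$ and form the terms $e^{\hat a\hat U/2}$, $-e^{-\hat a\hat U/2}$ and $-\hat a\hat h_le^{\hat\mu_l\hat U}$. Divide each by the first and write it as the exponential of a complex polynomial. Output the real part of that polynomial, and the sign obtained by rounding its imaginary constant to a multiple of $\pi$.

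**Lemma 7.** On a track for a $K$-separated model, Algorithm 1 runs in polynomial time and outputs an $e^{-B/4}$-close model.

The proof is in Appendix C. On other inputs we stop the algorithm when this time bound expires.

### 4.4 Selecting the Right Candidate

**Proposition 8.** Suppose that $F$ is $K^{1/3}$-separated and that the crossing condition holds for both $B$ and $B'=8N$. Then a model $4e^{-B/4}$-close to $F$ can be computed in time polynomial in $K$ and $B$.

*Proof.* Build the list with accuracy parameter $B'$, and peel each of its sequences. By Lemmas 6 and 7, some output is $e^{-2N}$-close to $F$.

Divide each output by each of its terms in turn. In type II, also restore the exact type: take $-A$ to be the quadratic part of a nonconstant term, project the other quadratic parts onto $A$, and merge values $\gamma_i$ less than $1/K$ apart. For the correct output, divided by its constant term, this changes coefficients by $\lesssim e^{-2N}$.

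Keep a candidate if it is $K$-separated and numerical evaluation confirms that it fits the samples for $B$. The correct candidate passes with room to spare. Its value at each sample is at most $e^{O(K)}\delta$.

Let $F'$ be any survivor. By Lemma 6, the list for $B$ contains a common track for $F$ and $F'$. Algorithm 1 is deterministic, so its output on that track is $e^{-B/4}$-close to both. Hence $F'$ is $4e^{-B/4}$-close to $F$. $\square$

## 5 Extraction in Any Dimension

We now prove Theorem 3.

**Choosing planes.** Near $\mathbf x^\pm$, the gradient of $F$ is at most $\exp(K^{O(1)})$. There are therefore balls of radius $\exp(-K^{O(1)})$ around these points on which $F$ keeps its sign and $|F|\ge e^{-K}/2$. Pick a uniform point from a cube well inside each ball. Also pick $\mathbf m$ and $\mathbf b_0$ uniformly from $[0,1]^d$.

Let $\mathbf x_0$ be whichever of the first two points has label different from $f(\mathbf m)$. Use the planes
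$$\mathbf x_0+x(\mathbf m-\mathbf x_0)+y\mathbf b,\qquad\mathbf b\in\mathbf b_0+\{0,\ \mathbf e_j,\ \mathbf e_j+\mathbf e_k:\ 1\le j\le k\le d\}.$$

Apply Fact 9 from Appendix A, with a union bound over both choices of $\mathbf x_0$, all planes, and all walls and relations. With probability at least $0.95$, every restriction of $F$ is $K^{O(1)}$-separated, and the values $Q_i(\mathbf m)$ are pairwise $K^{-O(1)}$ apart. Only $\det W$ needs the randomness of the small cubes, and it is allowed to be exponentially small.

These bounds survive rounding the random points to dyadic grids with polynomially many bits. We run Section 4 with a sufficiently large power of $K$ as its size parameter.

**The crossing condition.** The points $\mathbf x_0+q\eta\mathbf b$ stay inside the ball of constant sign. It remains to show that $f(\mathbf m+q\eta\mathbf b)=f(\mathbf m)$.

On any real line, $F$ either vanishes identically or has fewer than $2^s$ zeros. To see this, allow polynomial multipliers of degree at most $k$. Dividing by one exponential and differentiating $k+1$ times removes a term and raises the other degrees to at most $2k+1$. Rolle's theorem, starting from $k=0$, gives the bound.

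Take the grid for $\mathbf m$ fine enough to contain all vectors $\mathbf u=q\eta\mathbf b$. Changing one coordinate at a time gives
$$\Pr[f(\mathbf m+\mathbf u)\ne f(\mathbf m)]\le2^{s+1}\|\mathbf u\|_1 .$$
By the choice of $\eta$, these probabilities sum to less than $0.05$ over all planes, all $q$ and both accuracy parameters.

**Assembling the model.** Apply Proposition 8 in each plane. Every plane contains $\mathbf m$, so sorting the terms by their size at $\mathbf m$ indexes them consistently. We obtain each $Q_i-Q_1$ at all the points $\mathbf x_0+\mathbf b$. These values determine a quadratic polynomial by finite differences, with error amplified by $K^{O(1)}$.

We also obtain each $\sigma_i\sigma_1$. Evaluating the recovered $F/(\sigma_1e^{Q_1})$ at $\mathbf x^+$ determines $\sigma_1$, because the true value has magnitude at least $\exp(-K^{O(1)})$. It suffices to take $B=K^{O(1)}+O(\log(1/\varepsilon))$. $\square$

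## 6 Extraction Countermeasures

**Restricting outputs.** Rounding or omitting confidence values does not affect the attack. Independently flipping each answer with probability at most $1/2-1/K$ is overcome by repetition. Keeping the kernel secret does not help either.

**Perturbing parameters.** Tramèr et al. ask about protecting the parameters themselves with differential privacy. Suppose that noise is added once, before deployment, as in Proposition 2. Then the attack recovers the perturbed model, and the noise supplies the general position it needs. Any privacy guarantee for the perturbed parameters still holds, but it cannot rely on their staying hidden behind labels.

**Restricting inputs.** The attack needs correct labels on inputs with polynomially many bits. It does not cover an API that rounds its inputs to a fixed precision, accepts only categorical features, or adds fresh noise to the score before thresholding.

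## 7 Related Work

The closest starting points are the label-only attacks of Lowd and Meek [2] and Tramèr et al. [1]. Chandrasekaran et al. [4] connected extraction to active learning and reduced the empirical cost of retraining kernel SVMs. Barzilai et al. [5] showed that real-valued outputs suffice to reconstruct the training data of kernel methods. Their guarantee concerns minimizers of a nonconvex loss. None of these works gives polynomial-time parameter recovery from labels for the models considered here.

Carlini et al. [6] extract ReLU networks from hard labels, also assuming high-precision queries. Their method uses the corners of a piecewise linear boundary.

Recovering a signal from its zero crossings is a classical problem. Curtis and Oppenheim [7] treat multidimensional band-limited signals using irreducibility. In the periodic case the frequencies are known and reconstruction is linear. In our problem the exponents are unknown.

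Several of our tools come from elsewhere. The function $\kappa^2$ is a regularized inverse Christoffel function [8]. Coman and Poletsky [9] used potential theory to study polynomials on transcendental curves. Bounded plurisubharmonic functions with large Hessians are a device of Catlin [10]. Hauenstein and Sottile [11] read the Newton polytope of an algebraic hypersurface from its behaviour at infinity. The greedy step of Algorithm 1 is a form of matching pursuit [12].

## 8 Conclusion

For the three families of Gaussian classifiers in general position, class labels reveal every parameter that they determine, and they do so in polynomial time. No component or covariance has to be known in advance.

We have not treated mixtures with several groups of tied covariances, or models that are exponentially close to violating general position. Reducing the required precision to that of ordinary floating-point APIs, under further assumptions on the model, is also open.

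## A Details on General Position

The Remez inequality of [13] concerns a polynomial of degree $k$ on a convex body in $\mathbb R^m$. Its supremum norm on the body is at most $(4m/\theta)^k$ times its supremum norm on any subset of relative volume $\theta$. For bounded degree, translating and rescaling a box changes coefficient norms by polynomial factors. This gives the following.

**Fact 9.** Let $P$ have degree at most $8$ in $K^{O(1)}$ variables and a coefficient of magnitude $\gtrsim1$. Choose a uniform point in a box at distance $\lesssim1$ from the origin, with side lengths in $[\varsigma,2]$. With probability at least $1-\theta$, we have $|P|\ge(\varsigma\theta/K)^{O(1)}$ at that point.

The coefficient hypothesis holds whenever $|P|\gtrsim1$ at some point of norm $\lesssim1$.

**Proof of Proposition 2.** It suffices to bound the quantities of Definition 1 on the first coordinate plane. We check that they are nonzero polynomials in the perturbed parameters, with a coefficient of magnitude $\gtrsim1$.

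In type I, the forms $\bar W$ and $\bar E$ can be prescribed independently by choosing centres of polynomial size, since $E$ involves an index outside $\{i,j\}$.

In type III, the same holds by choosing the matrices $P_l$. If the only outside index in $E$ is the bias, then $\bar W$ depends on $P_i-P_j$ and $\bar E$ on $P_j$, so they are still independent. This handles both the resultant and $\det\bar W$.

In type II, $\bar W$ is definite, so we only need the real linear form $\bar E$ to be large. It depends linearly on the centres. If $E$ involves a nonconstant outside term $l$, the coefficient of $\mathbf c_l$ in its gradient is $2\nu_l\gamma_lA$. Otherwise its gradient is a nonzero integer multiple of
$$\frac{2\gamma_i\gamma_j}{\gamma_i-\gamma_j}A(\mathbf c_i-\mathbf c_j).$$

Finally, $\det W$ is affine in a perturbed log-weight, with slope $\pm\det\bar W$. Fact 9 and a union bound over the $K^{O(1)}$ conditions finish the proof. $\square$

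## B Existence of Tracks

We prove Lemma 6. The exponents hidden in $\lesssim$ do not depend on $c$ or $c'$. We use only that $\log\rho\le K$ and that $\rho$ exceeds a sufficiently large power of $K$.

### B.1 Green's functions and certification

Let $Z=\{F=0\}\subset\mathbb C^2$, and let $X_R$ be the normalization of $Z\cap\{|z|<R\}$. This is a possibly disconnected Riemann surface. It maps properly into the ball, and bijectively over the smooth points of $Z$.

Each component carries a nonconstant bounded holomorphic function, so it has a Green's function $g_R$. We set $g_R=0$ between different components. The function $g_R$ is symmetric and increases with $R$. We use three standard facts [14, 15].

- *Lindelöf's inequality.* If $P$ is holomorphic on $X_R$, bounded by $1$, and zero at distinct points $o_q$, then $\log|P|\le-\sum_qg_R(o_q,\cdot)$.
- *Riesz decomposition.* If $u$ is bounded and subharmonic, with least harmonic majorant $u^\sharp$, then $\frac1{2\pi}\int g_R(o,\cdot)\,\Delta u=u^\sharp(o)-u(o)$.
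- *The Lelong–Jensen bound.* The area of $Z\cap\{|z|<\rho\}$ is $O\big(\rho^2\log(\max_{|z|\le2\rho}|F|/|F(0)|)\big)$.

Fix a preimage of each $o_q$ and put $G_R=\sum_qg_R(o_q,\cdot)$. We claim that
$$G_{2\rho}(z)\ge3B\quad\Longrightarrow\quad\kappa(z)\le2\tau.\tag{6}$$

Let $v$ be feasible in (3) and put $P=v\cdot\Phi$. Then $|P|\le2$ on the ball and $|P(o_q)|\le2\delta$. Let $P_0(y)$ be the Lagrange interpolant with $P_0(q\eta)=P(o_q)$. By (2), $|P_0|\le\tau$ on the ball. Lindelöf's inequality for $(P-P_0)/3$ gives
$$|P(z)|\le3e^{-3B}+\tau\le2\tau,$$
which proves (6).

### B.2 A distant certified point

Write $\tilde z=z/\rho$. For a wall $W$, define the derivation
$$\mathcal D_WP=\bar W_yP_x-\bar W_xP_y .$$
Let $\mathcal P$ consist of $x$, $y$, and all forms $\bar W$, $\bar E$ and $\mathcal D_W\bar E$, where $W$ and $E$ range independently over the walls and relations of both models. There are $\lesssim1$ of these, with coefficients $\lesssim1$.

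Let $\psi$ be the convex function with $\psi(0)=\psi'(0)=0$ and $\psi''(u)=1/(|u|+1/\rho)$. Then $0\le\psi(u)\le|u|\log(1+\rho|u|)$. Put
$$\varphi(\tilde z)=\sum_{P\in\mathcal P}\psi(\operatorname{Re}P(\tilde z)).$$

In type II, add the term $\rho\,\big((\operatorname{Re}A(\tilde z))^2+K\operatorname{Re}A(\tilde z)\big)$, where $A$ belongs to $F$. On $Z$, some nonconstant term of $F$ has at least $1/s$ times the magnitude of the constant term. Hence $-K\le\operatorname{Re}A(\tilde z)\le K^{O(1)}/\rho$ on $X_\rho$. The added term is therefore at most $K^{O(1)}$ there, and it is nonnegative at real points.

In every type, $\varphi$ is a sum of plurisubharmonic functions. It satisfies $\varphi\ge0$ at each $o_q$, and $\varphi\le K_0$ on $X_\rho$ for some $K_0=K^{O(1)}$.

Let $dS=\frac1{2\pi}\Delta|\tilde z|^2$ on $X_\rho$. This is $2/(\pi\rho^2)$ times area, so its total mass is $O(K\rho^2)\le\rho^3$. At a smooth point with unit tangent $\zeta$, we have $\frac1{2\pi}\Delta\varphi=L\,dS$, where
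$$L=\frac14\sum_{P\in\mathcal P}\frac{|\partial_\zeta P(\tilde z)|^2}{|\operatorname{Re}P(\tilde z)|+1/\rho}.$$
In type II, $L$ has the additional summand $\frac\rho2|\partial_\zeta A(\tilde z)|^2$.

By properness and the minimum principle, the least harmonic majorant of $|\tilde z|^2$ is $1$. That of $\varphi$ is at most $K_0$. The Riesz decomposition gives
$$\int G_\rho\,dS\ge\frac n2,\qquad\int G_\rho L\,dS\le nK_0 .$$
So the integral of $G_\rho$ over $\{L\le4K_0\}$ is at least $n/4$. Singular points have measure zero. Hence there is a smooth point $p$, with unit tangent $\zeta$, at which $L\le4K_0$ and
$$G_{2\rho}(p)\ge G_\rho(p)\ge\frac n{4\rho^3}=9B.\tag{7}$$
In particular $p$ is certified. At $\tilde p=p/\rho$ we have
$$|\partial_\zeta P|^2\lesssim|\operatorname{Re}P|+1/\rho\qquad\text{for all }P\in\mathcal P,\tag{8}$$
and in type II also $|\partial_\zeta A|^2\lesssim1/\rho$. Applying (8) to $x$ and $y$ shows that $|\tilde p|\gtrsim1$.

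### B.3 Exactly two terms dominate

Call a wall *tangent* if $|\partial_\zeta\bar W(\tilde p)|\lesssim\rho^{-1/2}$. We claim that if $W$ is tangent, and $E$ is a relation of either model with $|\operatorname{Res}(\bar W,\bar E)|\gtrsim1$, then
$$|\operatorname{Re}E(p)|\gtrsim\rho^r,\qquad|\partial_\zeta E(p)|\gtrsim\rho^{r-1}.\tag{9}$$

Write $\mathcal D=\mathcal D_W$, and evaluate all forms at $\tilde p$. Separation and $|\tilde p|\gtrsim1$ give $|\nabla\bar W|\gtrsim1$. Thus $\zeta$ is within $K^{O(1)}\rho^{-1/2}$ of a unit vector parallel to $(\bar W_y,-\bar W_x)$. Consequently (8) gives
$$|\mathcal D\bar E|^2\lesssim|\operatorname{Re}\bar E|+1/\rho,\qquad|\mathcal D^2\bar E|^2\lesssim|\mathcal D\bar E|+1/\rho.\tag{10}$$

Next we show that $|\mathcal D\bar E|+|\mathcal D^2\bar E|\gtrsim1$. If $D=1$, then $\mathcal D\bar E$ is the resultant up to sign.

If $D=2$, choose complex linear coordinates in which $\bar W=uv$. The change of coordinates and its inverse have norm $\lesssim1$. Up to a scalar of magnitude $K^{\pm O(1)}$, we have $\mathcal D=u\partial_u-v\partial_v$. Write $\bar E=c_1u^r+c_2v^r$, plus a multiple of $uv$ if $r=2$. The resultant bound gives $|c_1|,|c_2|\gtrsim1$. Up to such scalars,
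$$\mathcal D\bar E=c_1u^r-c_2v^r,\qquad\mathcal D^2\bar E=c_1u^r+c_2v^r .$$
Since $|\tilde p|\gtrsim1$, the assertion follows.

The second inequality in (10) now forces $|\mathcal D\bar E|\gtrsim1$, and hence $|\partial_\zeta\bar E|\gtrsim1$. The first forces $|\operatorname{Re}\bar E|\gtrsim1$. Rescaling and absorbing lower-degree terms proves (9).

Now take either model, and let $i,j$ index its two largest terms at $p$. By Lemma 4, its value at $p$ is less than half its largest term in magnitude. Therefore
$$|\operatorname{Re}(Q_i-Q_j)(p)|\le\log(2K).\tag{11}$$

This difference is a wall. Otherwise the type is II and $\gamma_i=\gamma_j$, so $Q_i-Q_j$ is a relation of the wall $Q_1-Q_j$. Its leading form is real, linear and of size $\gtrsim1$. Every wall of $F$ is tangent and has a definite leading form, so its resultant with this linear form has magnitude $\gtrsim1$. Then (9) contradicts (11).

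For the wall $W=Q_i-Q_j$, inequality (11) gives $|\operatorname{Re}\bar W(\tilde p)|\lesssim1/\rho$. It is tangent by (8), so (9) holds for all its relations. Since $i,j$ index the largest terms, $\operatorname{Re}E_l(p)\le K^{O(1)}$. Together with (9), this yields
$$\operatorname{Re}E_l(p)\le-\rho^r/K^{O(1)}.$$

### B.4 From the point to a track

Choose $\rho_0=\rho/K^{O(1)}$ small enough that the last bound persists, for both models, on the ball of radius $\rho_0$ about $p$. Also require that this ball avoid all the $o_q$.

Wherever $|\operatorname{Re}W|\le\log(2K)$ in this ball, the sum in (4) has magnitude at most $\exp(-\rho/K^{O(1)})$. Thus, for each model, we can choose $k$ so that $U_0(p)$ is exponentially small.

For the wall of $F$, consider the map
$$z\longmapsto\Big(\langle z-p,\zeta\rangle,\ \frac{W(z)-W(p)}{|\nabla W(p)|}\Big),$$
where the inner product is Hermitian. We have $|\nabla W(p)|\gtrsim\rho^{D-1}$, and $W$ is tangent. After reducing $\rho_0$ by a power of $K$, the derivative of this map stays within $1/10$ of a fixed unitary matrix on the ball. The map is therefore injective, and its image contains the ball of radius $\rho_0/2$ about $0$.

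Fix the first coordinate $w$, with $|w|<\rho_0/4$. Rouché's theorem, applied to (4) on the circle $|U_0|=1$, gives a unique simple zero inside. We obtain a holomorphic disc $\phi(w)$ of smooth points of $Z$, with
$$\phi(0)=p,\qquad\phi'(0)=\zeta,\qquad|\phi(w)-\phi(w')|\ge|w-w'| .$$

The function $G_{2\rho}\circ\phi$ is positive and harmonic. By (7) and Harnack's inequality, it is at least $3B$ on $|w|\le\rho_0/8$. By (6), $\kappa\le2\tau$ on this smaller disc.

For either model, Lemma 4 and (4) show that $|U_0|\le1$ on the smaller disc implies that $U_0$ is exponentially small. By connectedness, $U_0$ is exponentially small throughout it.

Choose a complex step $u$ of modulus $\rho^{1-r}/K^{O(1)}$, so that $|u\,\partial_\zeta E(p)|\le1/2$ for all relations of the two dominant walls. There are $\lesssim1$ such relations. By (9), a suitable argument of $u$ makes $|\operatorname{Re}(u\,\partial_\zeta E(p))|\gtrsim1$ for all of them. Set
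$$\xi_l=E_l(p),\qquad\Omega_l=u\,\partial_\zeta E_l(p).$$
Now fix $M=K^c$ large enough for condition 3 of Definition 5, and then take $c'$ large.

For $|t|\le\Gamma$, Cauchy's estimates give
$$|E_l(\phi(ut))-\xi_l-\Omega_lt|\lesssim\rho^r(|u|\Gamma/\rho)^2\le\Gamma^2/\rho .$$
They also show that $\phi(ut)$ is within $K^{O(1)}\Gamma^3/\rho^2$ of its quadratic Taylor polynomial. Rounding that polynomial to the grid yields a guess within $\rho^{-3/2}/2$ of $\phi(ut)$ for every $t$.

The search succeeds on this guess and returns certified points within $2\rho^{-3/2}$ of $\phi(ut)$. This displacement changes $W$ and $E_l$ by $\lesssim\rho^{-1/2}$. The points remain at least $|u|-4\rho^{-3/2}\ge\rho^{-2}$ apart. With Lemma 4, this proves conditions 1 and 2 for both models. $\square$

## C Analysis of the Peeling Algorithm

We prove Lemma 7. Call a quantity *negligible* if its magnitude is at most $e^{-M^8}$. The track conditions make the sum in (4), and hence $U_0$, smaller than $e^{-M^{10}}$ on the track. They remain negligible after multiplication by any factor $e^{O(M)}$. Such factors absorb all fixed powers of $\rho$ and $2^K$.

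**Interpolation.** Any $N_0$ track points have Lagrange polynomials of degree at most $D$ with coefficients bounded by $e^{O(M)}$. For $D=1$ this follows from their spacing.

For $D=2$, let $\Xi$ be the symmetric $3\times3$ matrix of $U_0$. Since $W$ is real,
$$|\det\Xi|=|\det W-\mathrm i\pi k\det\bar W|\ge2^{-K}.$$
Represent a point $z$ by the vector $(z,1)$, and write $[z,z']$ for the bilinear form defined by $\Xi$. On the track, $[z,z]$ is negligible. The Gram determinant of any three vectors is $\det\Xi$ times the square of their determinant.

Apply this to two track points and a unit vector orthogonal to both. Every term of the Gram determinant contains $[z,z]$, $[z',z']$ or $[z,z']$, so $|[z,z']|\ge e^{-O(M)}$. For three track points, the Gram determinant is $2[z,z'][z,z''][z',z'']$ up to a negligible error. Their determinant therefore has magnitude at least $e^{-O(M)}$. Given five points, the product of two lines covering four of them is thus bounded below at the fifth. This supplies the Lagrange polynomials.

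It follows that the polynomial in step 1 is proportional to $U_0$, up to negligible error. Hence $K^{-O(1)}\le|a|\le2K$, and initially $\hat U-U$ is negligible. Subtracting multiples of $U$ puts the Lagrange polynomials in $\mathcal V$ and changes their values on the track negligibly. So $\mathcal I$ is well defined and has norm at most $e^{O(M)}$.

**The residual.** Let $\varepsilon_v$ be the error in an unknown $v$ from Table 2. For a polynomial this is the largest coefficient error, with the constant in $H_l$ taken modulo $2\pi\mathrm i$. For a term not yet found, put $\varepsilon_{H_l}=1$. We maintain four invariants:

- No error increases.
- Every term found has $\varepsilon_{H_l}\le e^{-M^2/2}$.
- Every term found has $|\hat\omega_l-\omega_l|=O(M^{-2})$.
- The first term found is $*$.

In particular, $\hat b$ and all $\hat\mu_l$ have magnitude $O(K^2)$.

By condition 3, every ratio $h_l/h_*$ with $l\ne*$ is negligible. So is $U/h_*-1$, by (5). In the residual, first replace $\hat U$ by $U$, and then replace the other estimates by their true values. This gives
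$$\begin{aligned}R={}&(\hat U-U)(1+o)+\tfrac1{24}(\hat b-b)h_*^3(1+o)\\&-\sum_l(\hat h_l-h_l)(1+o)-\sum_l(\hat\mu_l-\mu_l)h_lh_*(1+o)+O(e^{-B}),\end{aligned}\tag{12}$$
where each $o$ is negligible. Let $R_v$ denote the summand belonging to $v$.

The scale of $v$ in Table 2 has magnitude $\exp(a_v+\omega_vt\pm O(M))$. Here $\omega_v$ is its rate and $a_v$ is the corresponding sum of the numbers $\operatorname{Re}\xi_l$. We have $|\omega_v|\le1/2$. Put
$$m_v=e^{a_v+\Gamma\omega_v^2/2},\qquad\mathcal E=\max_v\varepsilon_vm_v .$$
Completing the square gives
$$e^{-t^2/2\Gamma}|R_v(t)|\le e^{O(M)}\,\varepsilon_vm_v\,e^{-(t-\Gamma\omega_v)^2/2\Gamma}.\tag{13}$$
By the interpolation bound, the reverse inequality holds, with a factor $e^{-O(M)}$, at some point among any $N_0$ consecutive ones.

**Correctness.** The peaks $\Gamma\omega_v$ in (13) are at least $M^4$ apart. Near one peak, the Gaussian factor of any other is at most $e^{-M^3/8}$.

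If $\mathcal E<e^{-2B/3}$, the algorithm stops. Otherwise, (12) and (13) show that the maximum in step 2 is $\mathcal Ee^{\pm O(M)}$. At the maximizer, some unknown $v$ must then satisfy
$$\varepsilon_vm_v\ge e^{-O(M)}\mathcal E,\qquad|t_0-\Gamma\omega_v|=O(\sqrt{\Gamma M})=O(M^3).\tag{14}$$
In particular $|t_0/\Gamma-\omega_v|=O(M^{-2})$. At the interpolation points, the other summands and the noise are suppressed:
$$|R(t)-R_v(t)|\le e^{-M^2}\varepsilon_v\,e^{a_v+\omega_vt}.\tag{15}$$

The ratios $m_{\mu_l}/m_{H_l}$, $m_b/m_{H_*}$ and, for $l\ne*$, $m_{H_l}/m_{H_*}$ are negligible. By (14), $\mu_l$ cannot be selected before $H_l$ is found. Likewise, neither $b$ nor another $H_l$ can be selected before $H_*$ is found. Thus $v$ is either a new term or an unknown whose estimated rate is already available. Since the rates are $1/M$ apart, steps 3 and 4 identify it correctly.

For a new term, $R$ equals $h_l$ up to relative error $e^{-M^2+O(M)}$. Now $H_l$ differs from $E_l$ by a constant and a polynomially bounded multiple of $U$. Its consecutive values therefore differ by less than $1$, so step 4 chooses consistent logarithms. The resulting error is at most $e^{-M^2+O(M)}$.

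For $U$ or an existing $H_l$, equations (12) and (15) and the interpolation bound reduce the error by a factor $e^{-M^2+O(M)}$. For $\mu_l$ or $b$, the denominator of the correction has relative error at most $e^{-M^2/2+O(M)}$, so the error is at least halved. All the invariants are preserved.

At termination $\mathcal E\le e^{-B/2+O(M)}$. Every $m_v$ is at least $e^{-\rho^3}$, and $B\ge\rho^4$. Hence every $\varepsilon_v$ is at most $e^{-B/3}$, and in particular all terms have been found.

By (4), the terms in step 5 approximate those of $F$ up to a common factor. Replacing $a$ by $-a$ only swaps the first two terms and changes the overall sign. The output is therefore $e^{-B/4}$-close to $F$.

**Complexity.** Initially every $\varepsilon_vm_v$ is at most $1$. Each iteration at least halves one such quantity that exceeds $e^{-B}$. There are $2s-2$ unknowns, so there are $O(sB)$ iterations.

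Computing residuals and storing estimates to absolute accuracy $e^{-2B}$ preserves all the bounds above. Every number involved has polynomially many bits, so the algorithm runs in polynomial time. $\square$
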